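# Sparse Dictionaries Recover Correlated Atomic Features in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a dictionary with $m$ columns is fit to sparse combinations of $M>m$ atoms. Peng, Kleinberg, and Garg showed that it learns the $m$ most frequent atoms when the atoms are orthonormal and the coefficients are centered and pairwise independent. We prove an approximate recovery theorem without either assumption. For fixed sparsity and accuracy, it holds for random atoms in dimension $O(\log M)$, which is the optimal order. It applies to every near-optimal dictionary, however ill-conditioned. The theorem ranks correlated atoms by eigenvalues instead of frequencies, and it locates the width at which a parent separates from its child. Under power-law frequencies $j^{-\alpha}$, we recover $(1-\delta)m$ atoms. The best earlier guarantee in superposition gave $\Omega(m^{1-1/\alpha})$ atoms and required $\alpha>1$. In that range of $\alpha$ we share its restriction to well-conditioned dictionaries.

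## 1. Introduction

The atomic theory models a representation as a sparse combination of fixed directions, called atoms. Its predictions about sparse autoencoders (SAEs) rest on a *recovery principle*: a dictionary too small to hold every atom will hold the prevalent ones.

Peng et al. (2026a, Theorem 2.1) prove this principle for orthonormal atoms with centered, pairwise independent coefficients. They identify both assumptions as unrealistic and relax them in simulation. Their proof first uses the singular value decomposition to determine the span of the dictionary. In superposition this step gives no information, since a dictionary with more columns than dimensions can span the whole space.

The strongest later result we know is due to Peng et al. (2026b, Theorem 2). It allows superposition, provided the learned dictionary satisfies a lower restricted isometry property. It recovers each atom whose frequency exceeds a constant times the *total* frequency of the atoms beyond rank $m$. For frequencies proportional to $j^{-\alpha}$ with $\alpha>1$, this gives $\Omega(m^{1-1/\alpha})$ atoms. For $\alpha<1$ and $m\le M/2$, the regime of the original simulations, it gives none once $M$ is large. Those authors ask for stronger versions of the principle.

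We show that the singular value argument survives in superposition. When the atoms are random, a sparse code on $m$ columns cannot do much better than the best rank-$m$ approximation of the hidden coefficients. This remains true when $m$ is exponentially larger than the dimension.

### 1.1. Overview of Results

**Superposition.** The bound just described holds in dimension $O(\log M)$, simultaneously for all widths and all data distributions (Theorem 2.1).

**Correlation.** Near-optimal dictionaries recover a sparse basis for the leading eigenspace of the coefficients' second-moment matrix. They omit atoms with a substantial component in the trailing eigenspace (Theorem 2.2). Both statements allow $\delta m$ exceptions, and the first requires a co-occurrence condition.

**Frequency.** If atoms do not co-occur far more often than chance, the eigenvalue ranking is the frequency ranking, whatever the means and correlations of the coefficients (Corollary 2.3 and Theorem 2.4).

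**Hierarchy.** As the width grows, a parent–child pair is first absent, then represented by a specific mixture, and finally has its parent recovered. We compute both thresholds (Corollary 2.7).

### 1.2. Discussion

**Relation to earlier guarantees.** Our count of recovered atoms is optimal up to the factor $1-\delta$. In return, we assume more about the atoms than Peng et al. (2026b) and require a loss closer to the optimum. Their theorem also has no exceptional set and covers activations. Their hierarchical theorem uses a similar tail condition. Classical identifiability results treat dictionaries large enough to hold all the atoms (Hillar and Sommer, 2015; Garfinkle and Hillar, 2019). Chanin et al. (2025) identified the mixing of correlated features in narrow SAEs, and Dorrell (2026) derives related necessary conditions for an $\ell_1$ objective.

**Origins of the techniques.** Theorem 2.1 is a robust relative of the dictionary-size bound for generic data of Sitharam et al. (2014). It is also related to random projections for clustering and dictionary learning (Cohen et al., 2015; Makarychev et al., 2019; Dexter et al., 2023). Matching subspaces and then intersecting them is the strategy of the identifiability papers above. To carry it out for ill-conditioned dictionaries, we borrow the subsampling argument of Katz and Trevisan (2000) and the maximal-core argument from sunflower lemmas (Alweiss et al., 2021).

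## 2. Deriving Recovery in Superposition

**Formalizing the problem.** The atoms are the unit columns $a_1,\dots,a_M$ of $A\in\mathbb R^{d\times M}$. An input is $x=Az$, where the random vector $z$ has support $S$ with $|S|\le k$. For a dictionary $B=[b_1,\dots,b_m]$ with unit columns, $m<M$, and a bias $b_0$, let
$$\mathcal L(B,b_0)=\mathbb E\min_{\|c\|_0\le k}\|x-b_0-Bc\|^2,\qquad \mathcal L^*=\inf_B\mathcal L(B,0).$$
Thus $\mathcal L^*$ is the optimum studied by Peng et al. (2026a). Fix $\delta\in(0,1/2]$. We say that $B$ **recovers** a vector if the sine of its angle with some column is at most $\delta$.

For $\Gamma\succeq0$, let $\Lambda_r(\Gamma)$ be the sum of all but the $r$ largest eigenvalues. By Ky Fan's principle, this is the minimum of $\operatorname{tr}((I-Q)\Gamma)$ over orthogonal projectors $Q$ of rank at most $r$.

### 2.1. Random Atoms Are Incompressible

Call $A$ **$(s,\varepsilon)$-incompressible** if it has the following two properties.

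- **(I1)** $\big|\|Av\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2$ for every $s$-sparse $v$.
- **(I2)** For every $r$, every $B\in\mathbb R^{d\times r}$, and all matrices $Z,Y$ with $s$-sparse columns,
$$\|AZ-BY\|_F^2\ge\Lambda_r(ZZ^\top)-\varepsilon\|Z\|_F^2 .$$

Orthonormal atoms have both properties with $\varepsilon=0$, by the Eckart–Young theorem.

**Theorem 2.1** (Incompressibility). *There is an absolute constant $C$ such that, if $0<\varepsilon\le1/2$ and $d\ge Cs\varepsilon^{-4}\log(M/\varepsilon)$, then $M$ independent uniform unit vectors in $\mathbb R^d$ are $(s,\varepsilon)$-incompressible with probability at least $1-e^{-\varepsilon^2d/C}$.*

The proof is in Section A.

### 2.2. Recovery of Correlated Atoms

**Families.** Partition $[M]$ into ordered lists of length at most $k$, called *families*, so that $S$ always meets each list in an initial segment. The partition into singletons always qualifies. A parent followed by its child is another example of a family.

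Let $\Sigma=\mathbb E zz^\top$, and obtain $\Sigma_0$ by zeroing the entries between different families. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\Sigma_0$, with each eigenvector chosen inside one family. Put $\Lambda=\Lambda_m(\Sigma_0)$ and fix any $\tau\in[\lambda_{m+1},\lambda_m]$. Let $\Pi_+$ and $\Pi_-$ be the spectral projectors for the eigenvalues above $(1+\delta)\tau$ and below $\tau/(1+\delta)$, respectively.

**Leading features.** Within each family, apply Gram–Schmidt to the vectors $\Pi_+e_j$ in list order, discarding zeros. This gives an orthonormal basis $U=[u_1,\dots,u_n]$ of the range of $\Pi_+$, with $n\le m$. The *leading features* are $f_i=Au_i$, and their coefficients are $w=U^\top z$.

If all eigenvalues of a family exceed $(1+\delta)\tau$, its leading features are its atoms. If just one does, its leading feature is the mixture given by that eigenvector. In each family, $w$ has no more nonzero entries than $z$, so $w$ is $k$-sparse.

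**Assumptions.** Let $\mathcal E$ be the event $z=\Pi_+z+\Pi_-z$. For a $k$-set $T\subseteq[n]$, let $\mathcal E_T=\mathcal E\cap\{\operatorname{supp}w=T\}$. For a constant $K\ge1$, assume:

- **(A1)** $\mathbb E\|z\|^2\le K$.
- **(A2)** Whenever $\Pr(\mathcal E_T)>0$, we have $\Pr(|\langle v,w\rangle-y|\le h\mid\mathcal E_T)\le Kh$ for all unit $v\in\mathbb R^T$, $y\in\mathbb R$, and $h>0$.
- **(A3)** $\Sigma-\Sigma_0=\Delta+R$ for symmetric matrices with nuclear norm $\|\Delta\|_*\le\varepsilon$ and $\operatorname{rank}R\le\varepsilon m$.

Call $f_i$ **well mixed** if every $W\subseteq[n]\setminus\{i\}$ with $|W|\le m/K$ satisfies
$$\sum_{T\ni i,\ T\cap W=\emptyset}\Pr(\mathcal E_T)\ge\frac1{Km}.$$
This is a quantitative replacement for the assumption that all atoms co-occur.

**Theorem 2.2** (Recovery of leading features). *Let $\theta=\delta/(100kK)$ and $\varepsilon=\theta^{40k^2}$. Suppose that $A$ is $(2k^3,\varepsilon)$-incompressible, $m\ge1/\varepsilon$, and (A1)–(A3) hold. Then $|\mathcal L^*-\Lambda|\le10K\varepsilon$. Moreover, whenever $\mathcal L(B,b_0)\le\Lambda+\sqrt\varepsilon$, and in particular whenever $\mathcal L(B,b_0)\le\mathcal L^*+\varepsilon$:*

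*(a) $B$ recovers all but at most $\delta m$ of the well-mixed leading features.*

*(b) If $\tau\ge1/(Km)$, then $B$ recovers at most $\delta m$ atoms $a_j$ with $\|\Pi_-e_j\|\ge2\delta$.*

The proof is in Section B. Since $\varepsilon$ depends on neither $m$ nor $M$, random atoms qualify once $d\ge C_{k,K,\delta}\log M$. Exact recovery is impossible without orthogonality. For two generic atoms and $k=m=1$, the optimal column is the top eigenvector of $\mathbb Exx^\top$, which is neither atom.

To compare with earlier theorems, write $p_j=\Pr(j\in S)$ and order the atoms so that $p_1\ge\dots\ge p_M$. The **flat model** assumes that $|S|=k$, that $\mathbb E[z_j^2\mid S]=1$ for $j\in S$, and that $z_S$ given $S$ obeys the bound in (A2). Put
$$H=\{j:p_j>(1+\delta)p_{m+1}\},\qquad \operatorname{Tail}(r)=\sum_{j>r}p_j .$$
We will use the condition
$$\Pr(i,j\in S)\le Kp_ip_j\quad\text{for all }i\ne j. \tag{1}$$

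**Corollary 2.3** (Recovery of frequent atoms). *In the flat model, suppose $\Pr(S=T)\ge1/(Km^k)$ for every $k$-set $T\subseteq[m]$. Suppose also that either $\Sigma$ is diagonal or (1) holds. Let $\varepsilon_0=(\delta/(2kK))^{Ck^3}$ for a large absolute constant $C$. If $A$ is $(2k^3,\varepsilon_0)$-incompressible, $m\ge1/\varepsilon_0$, and $\mathcal L(B,b_0)\le\mathcal L^*+\varepsilon_0$, then $B$ recovers all but at most $\delta m$ atoms of $H$.*

When frequencies decay steeply, a few atoms dominate the supports and the mixing condition fails. The same count then holds for the dictionaries considered by Peng et al. (2026b).

**Theorem 2.4** (Steep power laws). *In the flat model, let $K\ge2$ and $\alpha>1$. Assume (1), that $K^{-1}j^{-\alpha}\le p_j\le Kj^{-\alpha}$, and that $\Pr(l\notin S\mid j\in S)\ge1/K$ for $l\ne j$. There is $\varepsilon=\varepsilon(k,K,\alpha,\delta)>0$ for which the following holds. Suppose that $A$ is $(2k^3,\varepsilon)$-incompressible, $m\ge1/\varepsilon$, $\|Bv\|\ge\|v\|/K$ for all $2k$-sparse $v$, and $\mathcal L(B,0)\le(1+3\varepsilon)\operatorname{Tail}(m)$. Then $B$ recovers all but at most $\delta m$ atoms of $H$.*

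The first $m$ atoms form such a dictionary, with loss at most $(1+\varepsilon)\operatorname{Tail}(m)$. The theorem therefore covers every dictionary within a factor $1+\varepsilon$ of the best in this class. When $p_j\propto j^{-\alpha}$, it recovers $(1-O(\delta))m$ atoms. The proof is in Section C.

**Proposition 2.5** (Autoencoders and dimension).

*(a) Under the hypotheses of Theorem 2.2, suppose that $z\ge0$ and that families have at most two members. Then both conclusions hold for the decoder of every width-$m$ ReLU top-$k$ SAE whose reconstruction loss is within $\varepsilon$ of the best such SAE.*

*(b) Suppose that $k,d\ge2$, (A1) holds, and $(9kK/\varepsilon)^{d/2}\le m-1$. For any unit atoms and any finite set of nonzero target vectors, some dictionary has loss at most $\varepsilon$ and recovers at most half of the targets.*

By (b), no choice of atoms permits dimension $o(\log m)$. The order $\log M$ is thus optimal whenever $m\ge M^{\Omega(1)}$. Section D proves this proposition and the corollaries.

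### 2.3. Consequences for the Simulated Models

We now treat the two models simulated by Peng et al. (2026a). The atoms are independent uniform unit vectors. The active coefficients are i.i.d. with bounded density, mean $\mu$, and second moment $\nu<\infty$. All parameters other than $M,m,d$ are fixed, and "with high probability" refers to $M\to\infty$.

**Setup (a): Independent atoms.** Draw $k$ atoms without replacement, with weights $j^{-\alpha}$.

**Corollary 2.6.** *There is a constant $C$ such that, with high probability, every dictionary with loss at most $\mathcal L^*+\xi$ recovers at least $(1-\delta)m$ of $a_1,\dots,a_m$, in each of the following cases:*

- *$0<\alpha<1$, $m=\lfloor\beta M\rfloor$ with $0<\beta<1$, $d\ge C\log M$, and $\xi=1/C$;*
- *$\alpha=1$, $\min(m,d)\ge(\log M)^C$, and $\xi=(\log M)^{-C}$.*

**Setup (b): Parents and children.** There are $M/2$ pairs. Draw $\ell$ parents without replacement, with weights $g^{-\alpha}$ for some $0<\alpha<1$. Include each of their children independently with probability $1/2$. Unlike the original simulation, we condition on $|S|\le k$, where $\ell<k<2\ell$.

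Let $q$ be the resulting probability that an active parent's child is active. Assume $\mu\neq0$, and let
$$\Gamma=\begin{pmatrix}\nu&q\mu^2\\ q\mu^2&q\nu\end{pmatrix}$$
have eigenvalues $\gamma_+>\gamma_->0$ and top eigenvector $(\cos\phi,\sin\phi)$. For $m=\lfloor\beta M\rfloor$ with $0<\beta<1$, set
$$\kappa=(\gamma_-/\gamma_+)^{1/\alpha},\qquad n_+=\min\{M/2,\ m/(1+\kappa)\},\qquad n_-=m-n_+ .$$

**Corollary 2.7.** *For every sufficiently small $\delta$ there is $C$ such that the following holds with high probability when $d\ge C\log M$. Every dictionary with loss at most $\mathcal L^*+1/C$ treats all but $O(\delta M)$ pairs $g$ as follows:*

- *if $g\le n_-$, it recovers the parent;*
- *if $n_-<g\le n_+$, it recovers $\cos\phi\,a_{\rm parent}+\sin\phi\,a_{\rm child}$, and neither atom;*
- *if $g>n_+$, it recovers neither atom.*

*The constant in $O(\cdot)$ does not depend on $\delta$.*

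For example, take $\ell=4$, $k=6$, $\alpha=1/2$, mean $1$, standard deviation $1/4$, and $m\le M/2$. Ranking by frequency predicts about $0.88m$ recovered parents. At high accuracy the correct number is $n_-\approx0.034m$.

We do not claim that the child is recovered when $g\le n_-$. Adding a multiple of the parent to the child's column preserves the spans needed to encode the pair, as Peng et al. (2026b) also note.

## 3. Conclusion

The recovery principle holds for almost the full width of a dictionary, in logarithmic dimension and with correlated, uncentered coefficients. Correlation changes the ranking from frequencies to eigenvalues, which accounts for mixtures that separate as the dictionary grows. Our constants are far too large to apply at the sizes used in the simulations. It remains open to remove the $\delta m$ exceptions for exact minimizers and to treat inputs with more than $k$ active atoms.

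## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

D. Chanin, T. Dulka, and A. Garriga-Alonso. Feature hedging: Correlated features break narrow sparse autoencoders. arXiv:2505.11756, 2025.

M. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.

G. Dexter, P. Drineas, D. Woodruff, and T. Yasuda. Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming. arXiv:2310.19068, 2023.

W. Dorrell. How optimality structures sparse dictionaries: Theory for interpreting SAE representations. arXiv:2606.02385, 2026.

C. Garfinkle and C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Transactions on Signal Processing*, 2019.

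C. Hillar and F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 2015.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*, 2019.

K. Peng, J. Kleinberg, and N. Garg. A theory of atomic features and four testable predictions. *2nd Workshop on Compositional Learning at ICML*, 2026a.

K. Peng, J. Kleinberg, and N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026b.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 1993.

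M. Sitharam, M. Tarifi, and M. Wang. An incidence geometry approach to dictionary learning. arXiv:1402.7344, 2014.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

## A. Proof of Theorem 2.1

Let $G\in\mathbb R^{d\times M}$ have independent $N(0,1/d)$ entries, and let $\eta$ be a small constant multiple of $\varepsilon$. We use three known facts.

1. If $d\ge Cs\eta^{-2}\log(M/\eta)$, then $G$ satisfies (I1) with error $\eta$, except with probability $e^{-\Omega(\eta^2d)}$ (Baraniuk et al., 2008).
2. Any $N$ real polynomials of degree at most $D$ in $v$ variables realize at most $(CDN)^v$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968; Pollack and Roy, 1993).
3. For $\beta_l\ge0$ and independent standard normals $g_l$, we have $\Pr(\sum_l\beta_l(g_l^2-1)<-2\|\beta\|_2\sqrt t)\le e^{-t}$ (Laurent and Massart, 2000, Lemma 1).

We first prove (I2) for $G$, with error $O(\eta)$. The case $r=0$ follows from (I1), and $r\ge M$ is trivial. Fix $1\le r<M$ and put $n=\lceil r/\eta^2\rceil$.

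**Reduction to $n$ columns.** It suffices to prove
$$\tfrac1n\|GZ-BY\|_F^2\ge\Lambda_r(ZZ^\top/n)-O(\eta) \tag{2}$$
when $Z$ has exactly $n$ columns, all of unit norm.

To see this, take any $Z$ with $\|Z\|_F=1$. Sample $n$ column indices independently, choosing $t$ with probability $\|z_t\|^2$, and divide both $z_t$ and $y_t$ by $\|z_t\|$. For the sample, the left side of (2) has expectation at most the original $\|GZ-BY\|_F^2$. The sample's second-moment matrix $\hat\Gamma$ has trace $1$ and mean $ZZ^\top$, and $\mathbb E\|\hat\Gamma-ZZ^\top\|_F^2\le1/n$. Since the traces agree, Ky Fan's principle gives
$$\mathbb E|\Lambda_r(\hat\Gamma)-\Lambda_r(ZZ^\top)|\le\sqrt r\,\mathbb E\|\hat\Gamma-ZZ^\top\|_F\le\eta.$$
Averaging (2) over the sample gives (I2).

**Two nets.** Take an $\eta$-net of the unit sphere on each support. The matrices whose $n$ columns lie in these nets form a set $\mathcal Z$ of size at most $(3M/\eta)^{sn}$.

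Next consider the projector $P\in\mathbb R^{n\times n}$ onto the row space of $Y$. Deleting redundant rows preserves column sparsity, so we may assume that $Y$ has full row rank or that $P=0$. There are at most $(r+1)^{sn+1}$ choices for the number of rows and the zero pattern. For each choice,
$$P=Y^\top\operatorname{adj}(YY^\top)Y/\det(YY^\top)$$
depends on at most $sn$ variables and has positive denominator.

Compare every entry of $P$ with every point of a grid of mesh at most $\eta/n$ in $[-1,1]$. These $O(n^3/\eta)$ comparisons are signs of polynomials of degree at most $2r$. Two projectors with the same signs differ by at most $\eta$ in Frobenius norm. By Fact 2, the possible projectors have an $\eta$-net $\mathcal P$ consisting of projectors of rank at most $r$, with
$$\log(|\mathcal Z||\mathcal P|)=O(sn\log(M/\eta)).$$

**Concentration.** Fix $Z\in\mathcal Z$ and $P\in\mathcal P$, and let $X=Z(I-P)/\sqrt n$. By Weyl's inequality, the $i$th eigenvalue of $XX^\top$ is at least $\mu_i:=\lambda_{i+r}(ZZ^\top/n)$. Hence $\|GX\|_F^2$ stochastically dominates $d^{-1}\sum_i\mu_i\chi^2_{d,i}$, where the $\chi^2_{d,i}$ are independent chi-squared variables with $d$ degrees of freedom. Since $\mu_i\le1/r$ and $\sum_i\mu_i\le1$, Fact 3 gives
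$$\Pr\big(\|GX\|_F^2<\Lambda_r(ZZ^\top/n)-\eta\big)\le e^{-\eta^2rd/4}.$$
For the stated $d$, a union bound over both nets and all $r$ has failure probability at most $\sum_{r\ge1}e^{-\eta^2rd/8}$.

For arbitrary $Z,Y$, we have $\|GZ-BY\|_F\ge\|GZ(I-P)\|_F$. By (I1), the quantity $\|GZ(I-P)\|_F/\sqrt n$ is at most $2$, and moving to the nets changes it by at most $4\eta$. The quantity $\Lambda_r(ZZ^\top/n)^{1/2}\le1$ is the distance from $Z/\sqrt n$ to the matrices of rank at most $r$, so it changes by at most $\eta$. This proves (2).

**Normalization.** Write $A=GD^{-1}$, where $D$ is the diagonal matrix of column norms. Its diagonal entries lie in $[1-\eta,1+\eta]$. Multiplication by $D^{-1}$ preserves sparsity. It changes norms, and distances to the matrices of rank at most $r$, by a factor $1+O(\eta)$. Thus $A$ satisfies (I1) and (I2) with error $O(\eta)\le\varepsilon$. ∎

## B. Proof of Theorem 2.2

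We first show that near-optimality forces accurate reconstruction of the leading features. We then match supports to sets of columns, and finally isolate single columns.

Put $s=2k^3$. Consider a finite measure on pairs $(v,y)$, where $v$ is $s$-sparse and square integrable and $y$ is an $s$-sparse combination of $r$ fixed vectors. Applying (I2) to independent samples and using the law of large numbers gives
$$\int\|Av-y\|^2\ge\Lambda_r\Big(\int vv^\top\Big)-\varepsilon\int\|v\|^2. \tag{3}$$

For a projector $Q$, write $\bar Q=I-Q$ and $q_i=\|Qv_i\|^2$, where the $v_i$ are the eigenvectors of $\Sigma_0$. Since $\sum_iq_i=\operatorname{rank}Q$,
$$\operatorname{tr}(\bar Q\Sigma_0)=\Lambda+\sum_{i\le m}(\lambda_i-\tau)(1-q_i)+\sum_{i>m}(\tau-\lambda_i)q_i-\tau(\operatorname{rank}Q-m). \tag{4}$$
Every term in the two sums is nonnegative.

### B.1. The optimal loss

The following lemma holds for any $\varepsilon$ and does not use (A1)–(A3).

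**Lemma B.1.** *Let $A$ be $(s,\varepsilon)$-incompressible, and let $\Sigma-\Sigma_0=\Delta+R$ with $\operatorname{rank}R\le r$. Let $\hat x$ be a random $s$-sparse combination of at most $m+r$ fixed vectors. Then*
$$\mathbb E\|Az-\hat x\|^2\ge\Lambda+\tfrac\delta2D-4r\tau-3\|\Delta\|_*-3\varepsilon\,\mathbb E\|z\|^2,$$
*where $D=\mathbb E[\mathbf 1_{\mathcal E}\|A\Pi_+z-\hat x\|^2]$.*

*Proof.* We may assume the left side is finite. Write $z_\pm=\Pi_\pm z$, $\sigma=\sqrt{1+\delta}$, and $t=\delta/(1+\delta)\ge\delta/2$. Define
$$(v,y)=\begin{cases}(\sigma^{-1}z_++\sigma z_-,\ \sigma^{-1}\hat x)&\text{on }\mathcal E,\\ (z,\hat x)&\text{otherwise.}\end{cases}$$
The vector $v$ is supported on the families that meet $S$, so it is $k^2$-sparse. Also $\|v\|^2\le2\|z\|^2$. By (3), some projector $Q$ of rank at most $m+r$ satisfies
$$\mathbb E\|Av-y\|^2\ge\mathbb E\|\bar Qv\|^2-2\varepsilon\,\mathbb E\|z\|^2.$$
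Enlarge its range to contain the ranges of $R$, $\Pi_+R$, and $\Pi_-R$. The inequality persists, and $\operatorname{rank}Q\le m+4r$.

On $\mathcal E$, apply the identity
$$\|\sigma^{-1}p+\sigma p'\|^2=\|p+p'\|^2-t\|p\|^2+\delta\|p'\|^2$$
with $(p,p')=(Az_+-\hat x,\,Az_-)$ on the left and $(\bar Qz_+,\bar Qz_-)$ on the right. By (I1), $\|Az_-\|^2-\|\bar Qz_-\|^2\le\|Qz_-\|^2+\varepsilon\|z\|^2$. Dropping the indicators from the subtracted terms on the right gives
$$\mathbb E\|Az-\hat x\|^2-tD\ge\mathbb E\|\bar Qz\|^2-t\,\mathbb E\|\bar Qz_+\|^2-\delta\,\mathbb E\|Qz_-\|^2-3\varepsilon\,\mathbb E\|z\|^2. \tag{5}$$
The first three expectations on the right are
$$\operatorname{tr}(\bar Q\Sigma),\qquad \operatorname{tr}(\bar Q\Pi_+\Sigma\Pi_+),\qquad \operatorname{tr}(\Pi_-\Sigma)-\operatorname{tr}(\bar Q\Pi_-\Sigma\Pi_-).$$
Replacing $\Sigma$ by $\Sigma_0$ changes each by at most $\|\Delta\|_*$. Indeed, $\bar Q$ annihilates the terms involving $R$, and $\operatorname{tr}(\Pi_-\Sigma)=\operatorname{tr}(\Pi_-\Sigma_0)$ because $\Pi_-$ is block diagonal.

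After this replacement, the second expectation is $\sum\lambda_i(1-q_i)$ over $\lambda_i>(1+\delta)\tau$. For these indices, $t\lambda_i\le\lambda_i-\tau$. The third is $\sum\lambda_iq_i$ over $\lambda_i<\tau/(1+\delta)$. For these, $\delta\lambda_i\le\tau-\lambda_i$. The two sums in (4) therefore absorb the two corresponding terms of (5). ∎

Given $(B,b_0)$, choose measurably an optimal reconstruction $\hat x=b_0+Bc(z)$, and let $J(z)=\operatorname{supp}c(z)$. Apply the lemma with $r=\varepsilon m\ge1$. Since $\tau\le K/m$,
$$\mathcal L(B,b_0)\ge\Lambda-10K\varepsilon+\tfrac\delta2D. \tag{6}$$

For an upper bound, apply the Gram–Schmidt construction to the projector onto the top $m$ eigenvectors of $\Sigma_0$, and call the resulting basis $V$. The code $V^\top z$ is $k$-sparse. The residual $z-VV^\top z$ is $k^2$-sparse, and its mean squared norm is $\Lambda$ because $VV^\top$ is block diagonal. After normalizing its columns, the dictionary $AV$ has loss at most $(1+\varepsilon)\Lambda\le\Lambda+K\varepsilon$. Hence $|\mathcal L^*-\Lambda|\le10K\varepsilon$.

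From now on assume $\mathcal L(B,b_0)\le\Lambda+\sqrt\varepsilon$. Then (6) gives $D\le4\sqrt\varepsilon/\delta$.

### B.2. Matching supports

Let $F=AU$, so that $A\Pi_+z=Fw$. The columns of $U$ are orthonormal and $k$-sparse, so $F$ is $(k^2+1,\varepsilon)$-incompressible. Applying (I2) to standard basis vectors gives the following bound.

> **Counting bound.** If $N$ distinct leading features are each within $\theta$ of a $(k^2+1)$-sparse combination of $r$ fixed vectors, then $r\ge(1-2\theta^2)N$.

Set
$$\rho=\theta^2,\qquad\gamma=\theta^{2k+1},\qquad\eta=\theta^{8k^2}.$$
Consider only $k$-sets $T$ with $\Pr(\mathcal E_T)>0$, and write $\Pr_T$ for conditioning on $\mathcal E_T$. Call $T$ *accurate* if $\mathbb E[\|Fw-\hat x\|^2\mid\mathcal E_T]\le\eta^2/2$. In that case the event $\mathcal G=\{\|Fw-\hat x\|\le\eta\}$ has $\Pr_T(\mathcal G)\ge1/2$.

Call $T$ *matched* to $J\subseteq[m]$ if $|J|\le k$ and
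$$\operatorname{dist}(Fv,\operatorname{span}B_J)\le\theta\|v\|\quad\text{for all }v\in\mathbb R^T.$$
We record two consequences.

**(M1)** *If $T$ is matched to $J$, then every unit vector in $\operatorname{span}B_J$ is within $2\theta$ of $F\mathbb R^T$.*

By (I1), the space $F\mathbb R^T$ has dimension $k$, and the projection from it to $\operatorname{span}B_J$ has all singular values at least $\sqrt{1-4\theta^2}$. The two dimensions therefore agree. The reverse projection is the adjoint and has the same singular values.

**(M2)** *If $T$ is unmatched and $|J|\le k$, then $\Pr_T(\operatorname{dist}(Fw,b_0+\operatorname{span}B_J)\le h)\le Kh/\theta$.*

Some unit vector $u\perp\operatorname{span}B_J$ has $\|F_T^\top u\|>\theta$. The event implies $|\langle F_T^\top u,w\rangle-\langle u,b_0\rangle|\le h$, so (A2) applies.

Let $\Omega\subseteq[m]$ be a random set containing each index independently with probability $\rho$.

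**Lemma B.2.** *Any collection of pairwise disjoint, accurate, unmatched sets has at most $\theta m$ members.*

*Proof.* Fix such a set $T$. Choose an inclusion-maximal $\mathcal C\subseteq[m]$ satisfying
$$\Pr\nolimits_T(\mathcal G,\ \mathcal C\subseteq J(z))\ge\gamma^{|\mathcal C|}/2.$$
The empty set satisfies this inequality. By (M2) and $K\eta/\theta<\gamma^k/2$, we have $|\mathcal C|\le k-1$. Let $\mu$ be $\Pr_T$ conditioned on the displayed event. By maximality, $\mu(i\in J(z))\le\gamma$ for every $i\notin\mathcal C$.

Define
$$X=\int\rho^{-|J(z)\setminus\mathcal C|}\,\mathbf 1\{J(z)\setminus\mathcal C\subseteq\Omega\}\,d\mu(z).$$
Then $\mathbb E_\Omega X=1$. Two independent samples from $\mu$ have supports $J$ that intersect outside $\mathcal C$ with probability at most $k\gamma$. Their integrands are independent if there is no such intersection, and have covariance at most $\rho^{-k}$ otherwise. Thus $\operatorname{Var}X\le k\gamma\rho^{-k}=k\theta\le1/8$.

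By Chebyshev's inequality, $X\ge1/2$ with probability at least $1/2$. In that case say that $T$ *survives*. The event $\mathcal Y=\mathcal G\cap\{J(z)\subseteq\mathcal C\cup\Omega\}$ then satisfies
$$\Pr\nolimits_T(\mathcal Y)\ge\pi:=(\gamma\rho)^k/4.$$

Suppose $T$ survives. Draw $k$ independent inputs from $\Pr_T(\cdot\mid\mathcal Y)$, with coefficients $w^1,\dots,w^k$ and reconstructions $\hat x^1,\dots,\hat x^k$. Put $h=\pi/(2kK)$. By (A2), each $w^a$ lies within $h$ of the span of the others with probability at most $Kh/\pi=1/(2k)$. So some draw has all these distances greater than $h$.

For that draw, the inverse of $[w^1\cdots w^k]\in\mathbb R^{T\times k}$ has rows of norm at most $1/h$. For each $i\in T$, we can therefore write $e_i=\sum_a\beta_aw^a$ with $|\beta_a|\le1/h$. It follows that
$$\Big\|f_i-\sum_a\beta_a\hat x^a\Big\|\le\frac{k\eta}h=8k^2K\theta^{6k^2-3k}\le\theta.$$
The sum uses $b_0$ and at most $k^2$ columns indexed by $\mathcal C\cup\Omega$.

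Now take $N$ disjoint, accurate, unmatched sets, and let $N'$ of them survive. Their $kN'$ features are approximated using at most $(k-1)N'+|\Omega|+1$ vectors in total. The counting bound gives $N'\le2(|\Omega|+1)$. Taking expectations yields $N\le4(\rho m+1)\le\theta m$. ∎

### B.3. Proof of part (a)

Let $W_0$ be the union of a maximal collection as in Lemma B.2. Then $|W_0|\le k\theta m$, and every accurate set disjoint from $W_0$ is matched.

Call $i$ *exceptional* if the inaccurate sets containing $i$ have total probability at least $1/(Km)$. All inaccurate sets together have probability at most $2D/\eta^2$. The number of exceptional indices is therefore at most
$$kKm\cdot\frac{8\sqrt\varepsilon}{\delta\eta^2}\le\theta m.$$

Let $f_i$ be well mixed and unrecovered, with $i\notin W_0$ and $i$ not exceptional. Put $t=\lceil\rho^{-k}\rceil$. Choose greedily accurate sets $T_1,\dots,T_t$ that contain $i$, avoid $W_0$, and are disjoint apart from $i$. This is possible because each step excludes at most $|W_0|+kt\le m/K$ indices. Each $T_a$ is matched to some $J_a$.

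The sets $J_a$ are pairwise disjoint. Otherwise, by (M1), some column $b$ is within $2\theta$ of both $Fv$ and $Fv'$, where $v\in\mathbb R^{T_a}$, $v'\in\mathbb R^{T_{a'}}$, and $a\ne a'$. By (I1), $\|v-v'\|\le8\theta$. The supports meet only in $i$, so $\|v-v_ie_i\|\le8\theta$. Thus $\|b-v_if_i\|\le18\theta\le\delta$, and $f_i$ is recovered, a contradiction.

With probability at least $1-(1-\rho^k)^t\ge1/2$, some $J_a$ is contained in $\Omega$. Then $f_i$ is within $\theta$ of a $k$-sparse combination of the columns $B_\Omega$. By the counting bound, this holds for at most $2|\Omega|$ features at once. Taking expectations, there are at most $4\rho m\le\theta m$ such indices $i$.

In total, at most $(k+2)\theta m\le\delta m$ well-mixed features are unrecovered. ∎

### B.4. Proof of part (b)

Suppose that $N=\lceil\delta m\rceil$ recovered atoms satisfy $\|\Pi_-e_j\|\ge2\delta$. Let $P$ be the coordinate projector onto their indices, and put $g=\delta/(2Km)$. Every eigenvalue belonging to $\Pi_-$ satisfies $\tau-\lambda_i\ge g$.

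For each of these atoms, choose a multiple $y_j$ of a column with $\|a_j-y_j\|\le\delta$. Add a point mass $g$ at each $(e_j,y_j)$ to the law of $(z,\hat x)$. Apply (3), and enlarge the resulting projector so that $\bar QR=0$. Then $\operatorname{rank}Q\le(1+2\varepsilon)m$, and (4) gives
$$\mathcal L(B,b_0)+gN\delta^2\ge\Lambda-5K\varepsilon+g\big(\|\Pi_-Q\|_F^2+\|\bar QP\|_F^2\big).$$
Since
$$2\delta\sqrt N\le\|\Pi_-P\|_F\le\|\Pi_-Q\|_F+\|\bar QP\|_F,$$
the sum in parentheses is at least $2\delta^2N$. Hence $\mathcal L(B,b_0)\ge\Lambda-5K\varepsilon+\delta^4/(2K)>\Lambda+\sqrt\varepsilon$, a contradiction. ∎

## C. Proof of Theorem 2.4

We may assume $|H|>\delta m$. Use singleton families, $\tau=p_{m+1}$, $b_0=0$, and $\theta=\delta/(100kK)$. The leading features are the atoms in $H$, and $\mathcal E_T=\{S=T\}$. We keep the definitions of accurate and matched sets, with a new $\eta$ chosen below. Facts (M1) and (M2) still hold.

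**Small error on $H$.** Let $r=\lceil\zeta m\rceil$ for a small $\zeta>0$, and obtain $\tilde z$ by zeroing the first $r$ entries of $z$. By (1), the off-diagonal part of $\mathbb E\tilde z\tilde z^\top$ has nuclear norm at most $K\operatorname{Tail}(r)^2$.

Apply Lemma B.1 to $\tilde z$ at width $m-r$, with reconstruction $\hat x-A(z-\tilde z)$. This reconstruction is $2k$-sparse in $(m-r)+2r$ vectors. With $D_H=\mathbb E[\mathbf 1_{S\subseteq H}\|x-\hat x\|^2]$, we obtain
$$\tfrac\delta2D_H\le8rp_{m+1}+3K\operatorname{Tail}(r)^2+6\varepsilon\operatorname{Tail}(r).$$
Since $\operatorname{Tail}(r)=O(r^{1-\alpha})$,
$$\frac{D_H}{mp_m}=O\big(\zeta+m^{-1}+\zeta^{2-2\alpha}m^{1-\alpha}+\varepsilon\zeta^{1-\alpha}\big), \tag{7}$$
with a constant depending only on $k,K,\alpha,\delta$. Choosing $\zeta$ and then $\varepsilon$ makes (7) as small as we wish.

**Accurate sets are matched.** Peng et al. (2026b) prove a lemma of this kind. We give a proof under our assumptions.

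Let $T$ be accurate and unmatched. The event $\mathcal G'=\mathcal G\cap\{\|z\|\le2\sqrt k\}$ has $\Pr_T(\mathcal G')\ge1/4$. Any two of its points with support $T$ satisfy
$$\|c(z)-c(z')\|\le K(2\|z-z'\|+2\eta).$$
For $h\ge4K\eta$, partition the ball of radius $2\sqrt k$ in $\mathbb R^T$ into cells of diameter at most $h/(4K)$. If one code in a cell has an entry of magnitude greater than $h$, that entry is nonzero for every point of $\mathcal G'$ in the cell. So at most $n(h)$ columns ever carry such an entry, where $n(h)$ depends only on $h,k,K$.

Choose $1=h_0>h_1>\dots>h_{k+1}>0$ successively so that
$$(n(h_a)+1)^k\,\frac{K(k+1)h_{a+1}}\theta<\frac1{4(k+1)},$$
and set $\eta=h_{k+1}/(4K)$. For each $z\in\mathcal G'$, one of the $k+1$ intervals $(h_{a+1},h_a]$ contains no $|c_i(z)|$. Deleting the entries below this interval shows that $x$ is within $(k+1)h_{a+1}$ of one of at most $(n(h_a)+1)^k$ column spans. By (M2) and a union bound, $\Pr_T(\mathcal G')<1/4$, a contradiction.

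**Isolating atoms.** At most $6kKD_H/(\eta^2p_m)$ atoms $j\in H$ satisfy
$$\Pr(S\text{ is an inaccurate subset of }H\mid j\in S)\ge1/(3K).$$
By (7), we can make this number at most $\delta m$. Fix any other $j\in H$. For small $\varepsilon$, condition (1) gives
$$\Pr(S\not\subseteq H\mid j\in S)\le K\operatorname{Tail}(|H|)\le1/(3K).$$
So there is an accurate set $T_0\ni j$. For each $l\in T_0\setminus\{j\}$, there is also an accurate set $T_l$ that contains $j$ but not $l$.

These sets are matched to sets $J_l$, so there are codes $c_l$ supported on $J_l$ with $\|a_j-Bc_l\|\le\theta$. Hence $\|c_0-c_l\|\le2K\theta<1/(2k)$. Some entry of $c_0$ has magnitude at least $1/(2k)$, and its index $i$ therefore lies in every $J_l$.

By (M1), $\|b_i-Av_l\|\le2\theta$ for some $v_l\in\mathbb R^{T_l}$. Then $\|v_0-v_l\|\le8\theta$, so the $l$th entry of $v_0$ has magnitude at most $8\theta$. Thus $b_i$ is within $2\theta+8k\theta\le\delta$ of the line through $a_j$. ∎

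## D. Remaining Proofs

**Proof of Corollary 2.3.** Assume $|H|>\delta m$. We apply Theorem 2.2 with singleton families, $\tau=p_{m+1}$, and $K'=K(4k/\delta)^k$ in place of $K$. Let $\varepsilon$ be the resulting tolerance. For large $C$, we have $\varepsilon_0\le\varepsilon^4$. Conditions (A1) and (A2) are immediate, as is (A3) when $\Sigma$ is diagonal.

Under (1), Cauchy–Schwarz gives $|\Sigma_{ij}|\le Kp_ip_j$ for $i\neq j$. Put the first $\lfloor\varepsilon m/2\rfloor$ rows and columns of $\Sigma-\Sigma_0$ into $R$. The remaining atoms have $p_j\le2k/(\varepsilon m)$. The nuclear norm is at most the sum of the Euclidean norms of the rows, so
$$\|\Delta\|_*\le Kk\sqrt{2k^2/(\varepsilon m)}\le\varepsilon.$$

Finally, if $j\in H\setminus W$ and $|W|\le m/K'$, then at least $\delta m/2$ other atoms lie in $H\setminus W$. They give at least $(\delta m/(2k))^{k-1}$ supports containing $j$, of total probability at least $1/(K'm)$. So every atom in $H$ is well mixed. ∎

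**Proof of Proposition 2.5.** (a) Take the basis $V$ from Section B.1. Its columns can be chosen nonnegative, since each is a coordinate vector or a top eigenvector of a nonnegative $2\times2$ block. So $y=V^\top z$ is nonnegative and $k$-sparse.

Consider the SAE with encoder $(AV)^\top$, decoder $AV$, and zero biases. By (I1), each preactivation is within $e=\varepsilon\|z\|$ of $y_i$. A selected coordinate therefore has error at most $e$ after the ReLU. If a coordinate with $y_i>0$ is not selected, then some coordinate with $y_{i'}=0$ is selected, which forces $y_i\le2e$.

The code thus differs from $y$ in at most $2k$ entries, each by at most $2e$. The output is within $8k\varepsilon\|z\|$ of $AVy$, so the loss is at most $\Lambda+30kK\varepsilon$. Any SAE's loss is at least $\mathcal L$ of its normalized decoder and decoder bias. Since $30kK\varepsilon+\varepsilon\le\sqrt\varepsilon$, Theorem 2.2 applies.

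(b) Take a $\sqrt{\varepsilon/(kK)}$-net of the unit sphere with at most $m-1$ points. As columns, use a unit vector $v$ and the normalized vectors $v+tu$ for $u$ in the net, repeating $v$ if needed. Every net point is a combination of two columns and $\mathbb E\|x\|^2\le kK$, so the loss is at most $\varepsilon$.

For small $t>0$, every recovered vector makes an angle below $45^\circ$ with the line through $v$. Two orthogonal choices of $v$ therefore recover disjoint sets of targets. ∎

**Sampling without replacement.** In both setups, let $\omega_j$ be the normalized weights. Since $\alpha\le1$, we have $\omega_1\to0$. For a fixed number $r$ of draws, index $j$ is consequently drawn with probability $(1+o(1))r\omega_j$, uniformly in $j$. Two given indices are both drawn with probability $O(\omega_i\omega_j)$. A given $r$-set is drawn with probability at least the product of its weights.

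Independent coordinates with bounded densities satisfy the bound in (A2). To see this, condition on all coordinates except one at which $|v_i|\ge k^{-1/2}$.

**Proof of Corollary 2.6.** Rescale so that $\nu=1$. The quantity $m\omega_m$ is bounded below in the first case and is at least $1/(1+\log M)$ in the second. Corollary 2.3 therefore applies with $K=O(1)$ and $K=O(\log^kM)$, respectively. At accuracy $\delta'$, the set $H$ contains the first $(1-O(\delta'/\alpha))m$ atoms. Take $\delta'$ to be a small multiple of $\alpha\delta$ and apply Theorem 2.1. ∎

**Proof of Corollary 2.7.** Use the pairs as families, and let $p_g$ be the probability that parent $g$ is active. The blocks of $\Sigma_0$ are $p_g\Gamma$. Entries of $\Sigma$ between pairs $g$ and $g'$ are $O(p_gp_{g'})$. Summing row norms gives $\|\Sigma-\Sigma_0\|_*=O(\|p\|_2)=o(1)$, which proves (A3). Condition (A1) holds since $\mathbb E\|z\|^2\le k\nu$.

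For $y=\Theta(M)$, the number of eigenvalues above $p_y\gamma_-$ is $(1+o(1))(y+\min\{M/2,y/\kappa\})$. The expression $y+\min\{M/2,y/\kappa\}$ is strictly increasing and equals $m$ at $y=n_-$. So $\tau=\lambda_m$ is $\Theta(1/M)$, and
$$\frac{p_g\gamma_-}\tau=(1+o(1))\Big(\frac{n_-}g\Big)^\alpha,\qquad\frac{p_g\gamma_+}\tau=(1+o(1))\Big(\frac{n_-}{\kappa g}\Big)^\alpha .$$
Discard the $O(\delta M)$ pairs with an eigenvalue in $[\tau/(1+\delta),(1+\delta)\tau]$. In the three ranges of $g$, the remaining pairs have two, one, and zero eigenvectors in the range of $\Pi_+$, respectively. Their other eigenvectors lie in the range of $\Pi_-$.

On $\mathcal E_T$, the vector $w$ has $k\ge|S|$ nonzero entries. Each active pair must therefore contribute as many entries to $w$ as to $z$, so $T$ determines $S$. Given that support, $\mathcal E_T$ has probability zero or one, because $z_S$ has a density. The entries of $w_T$ are then independent coefficients multiplied by $1$ or $\cos\phi$. This proves (A2).

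Consider the parent of a remaining pair in the first range, or the mixture of one in the second. Take $K$ large enough that $m/K\le n_-/4$. For small $\delta$, any $W$ with $|W|\le m/K$ leaves at least $n_-/4$ other remaining pairs in the first range untouched. Every weight is $\Omega(1/M)$. So with probability $\Omega(1/M)$, all of the following occur:

- our pair contributes its parent alone;
- the other $\ell-1$ parents come from the untouched pairs;
- exactly $k-\ell\le\ell-1$ of their children are active.

Such an input lies almost surely in some $\mathcal E_T$, where $T$ contains our feature and avoids $W$. The feature is thus well mixed for a large constant $K$, and Theorem 2.2(a) gives the recovery claims.

In the second and third ranges, both atoms of each remaining pair satisfy $\|\Pi_-e_j\|\ge\min(|\sin\phi|,|\cos\phi|)\ge2\delta$ for small $\delta$. Theorem 2.2(b) gives the non-recovery claims, and Theorem 2.1 supplies incompressibility. ∎
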